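# A note on Hoeffding's comparison for the Hanurav-Vijayan sampling algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoeffding showed that simple random sampling is better than sampling with replacement for every convex loss. We prove that the second phase of the Hanurav-Vijayan algorithm has the same property with unequal probabilities: under an explicit coupling, its Horvitz-Thompson estimator is the conditional expectation of the Hansen-Hurwitz estimator. This relies on the first phase, which equalizes the largest inclusion probabilities. We prove that if the $n$ largest probabilities are not all equal and the others are small enough, then no design of size $n$ satisfies the comparison. We also prove that such a design exists as soon as a sufficiently large multiple of $n$ units have probabilities comparable to the largest one.

## 1 Introduction

The Hanurav-Vijayan algorithm (Vijayan, 1968) is the default unequal probability method of the SAS procedure `SURVEYSELECT`. Chauvet (2021) showed that it consists of a random equalization of the largest inclusion probabilities, followed by the procedure of Sunter (1977). He proved that the first phase can make the Horvitz-Thompson (HT) estimator inconsistent, and introduced a conditional estimator. His positive results rest on an inequality of Vijayan, by which the second phase has no larger variance than sampling with replacement. We ask whether this extends from the variance to every convex loss, and whether it could be achieved without equalizing.

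With equal probabilities, the convex comparison is Theorem 4 of Hoeffding (1963); see Luh and Pippenger (2014) for a proof by coupling. With prescribed unequal probabilities, the variance comparison is known for Sampford's method (Gabler, 1981), Chao's method (Sengupta, 1989), conditional Poisson sampling (Qualité, 2008) and pivotal sampling (Chauvet and Ruiz-Gazen, 2017).

Less is known for other losses. Shao (2000) compares negatively associated variables with independent ones, so that the benchmark is Poisson sampling. Ben-Hamou et al. (2018) treat successive sampling, which does not preserve the expected counts, for increasing convex functions and values ordered like the weights. The closest construction is that of Stevens (1958), who replaces a repeated draw by another unit of the same size. It gives the full comparison by symmetry, but needs *every* size to be shared by at least $n$ units. We know of no earlier result of this kind without such a grouping.

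Section 2 fixes the notation. In Section 3, we prove that the comparison holds for Sunter's procedure when only the *largest* size is shared by $n$ units. Section 4 applies this to the conditional estimator. In Section 5, we prove that no weaker condition on the $n$ largest probabilities alone is sufficient, whatever the design. In Section 6, we construct designs for populations with no ties. Section 7 gives an example where Sampford's method and conditional Poisson sampling fail the comparison, and Section 8 concludes.

## 2 Notation

The units of $U=\{1,\ldots,N\}$ have inclusion probabilities
$$0<\pi_1\le\cdots\le\pi_N<1,$$
whose sum $n$ is an integer. A design is the law of a random subset $S\subset U$ of size $n$, whose indicator vector $I$ has mean $\pi$. Sampling with replacement consists of $n$ independent draws $\xi_1,\ldots,\xi_n$ with probabilities $p_k=\pi_k/n$. We write $X_k$ for the number of draws equal to $k$. The HT and Hansen-Hurwitz estimators of $t_y=\sum_k y_k$ are
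$$\hat t_{y\pi}=\sum_{k\in U}\frac{y_k}{\pi_k}I_k,\qquad \hat t_{y,HH}=\sum_{k\in U}\frac{y_k}{\pi_k}X_k .$$

We study three properties of a design.

- **C1:** $E\psi(\hat t_{y\pi})\le E\psi(\hat t_{y,HH})$ for every real variable $y$ and every convex $\psi:\mathbb R\to\mathbb R$.
- **C2:** $E\phi(I)\le E\phi(X)$ for every convex $\phi:\mathbb R^N\to\mathbb R$.
- **C3:** $S$ and $X$ can be defined on one probability space so that $E(X\mid S)=I$.

By Jensen's inequality (C3) implies (C2), and (C2) implies (C1). Properties (C2) and (C3) are in fact equivalent (Strassen, 1965). Our positive results establish (C3), and our negative results rule out even (C1).

We use two assumptions on the inclusion probabilities.

- **T1:** We have $\pi_{N-n+1}=\cdots=\pi_N$.
- **T2:** Either $N\ge 21(\pi_N/\pi_1)^3\,n$, or there exists $m\le N$ such that
$$m\ \ge\ \left\{21\left(\frac{\pi_N}{\pi_{N-m+1}}\right)^3+700\right\}n .$$

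Assumption (T1) is an exact tie between $n$ units. Assumption (T2) is an approximate tie between a multiple of $n$ units. Neither (T1) nor the second form of (T2) restricts the smaller probabilities.

## 3 Sunter procedure

Sunter's procedure visits the units in the order $1,\ldots,N$. If $r$ units remain to be selected when unit $t$ is reached, this unit is selected with probability
$$\frac{r\,\pi_t}{\pi_t+\cdots+\pi_N}. \tag{3.1}$$
Under (T1), these probabilities never exceed one, and exactly $n$ units are selected.

Algorithm 1 selects a sample without replacement and a sample with replacement together. As in the method of Lahiri (1951), unit $k$ is pictured as a column of height $\pi_k$. For a set $A$ of units already selected and a threshold $h\ge0$, let
$$R(A,h)=\{(k,h'):\ \pi_k\ge h,\ \ 0<h'<\pi_k,\ \text{ and } h'>h \text{ if } k\in A\}. \tag{3.2}$$
Thus the columns shorter than $h$ are discarded, and the columns of $A$ lose their part below $h$. Points are drawn uniformly with respect to length.

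> **Algorithm 1** (Sunter procedure: threshold algorithm)
>
> Start with $A_0=\emptyset$. For $j=1,\ldots,n$:
>
> 1. Draw $(k,h')$ uniformly in $R(A_{j-1},0)$, and record $\xi_j=k$.
> 2. While $k\in A_{j-1}$, set $h=h'$ and draw a new point $(k,h')$ uniformly in $R(A_{j-1},h)$.
> 3. Set $\sigma_j=k$ and $A_j=A_{j-1}\cup\{\sigma_j\}$.
>
> Return $S=A_n$.

Under (T1), some column of height $\pi_N$ lies outside $A_{j-1}$. It is never discarded, so each step ends almost surely. Without the threshold, Algorithm 1 would be successive sampling, coupled as in Ben-Hamou et al. (2018). The threshold makes a repeated draw favour the large units, by exactly the amount needed.

**Proposition 1.** *Suppose that (T1) holds. In Algorithm 1:*

1. *the draws $\xi_1,\ldots,\xi_n$ are independent, with probabilities $p_k$;*
2. *the sample $S$ follows Sunter's design, and given $S$, the order $(\sigma_1,\ldots,\sigma_n)$ is uniformly distributed;*
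3. *given $S$, each $\xi_j$ is uniformly distributed on $S$.*

*Hence Sunter's design satisfies (C3), and $\hat t_{y\pi}=E(\hat t_{y,HH}\mid S)$ for every variable $y$.*

Appendix A contains the proof. The coupling does not depend on $y$, which is why the comparison holds jointly for any number of variables.

## 4 Conditional Horvitz-Thompson estimator

Now let $\pi$ be arbitrary. The first phase of the Hanurav-Vijayan algorithm draws an integer $n'\in\{1,\ldots,n\}$, whose law is not needed here. It selects all units above $N'=N-n+n'$, and gives the other units the probabilities
$$\pi_k(0)=\frac{n'\min(\pi_k,\pi_{N-n+1})}{\sum_{l\le N-n}\pi_l+n'\pi_{N-n+1}},\qquad k\le N'.$$
By Proposition 1 of Chauvet (2021), the second phase is Sunter's procedure applied to these probabilities. They are non-decreasing, they sum to $n'$, and the $n'$ largest are equal. Proposition 1 therefore applies given $n'$, and yields the following result for the conditional estimator
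$$\hat t_{y\pi}(0)=\sum_{k>N'}y_k+\sum_{k\le N'}\frac{y_k}{\pi_k(0)}I_k .$$

**Proposition 2.** *For any $\pi$, any $y_1,\ldots,y_N\in\mathbb R^d$ and any convex $\phi:\mathbb R^d\to\mathbb R$, the Hanurav-Vijayan algorithm satisfies*
$$E\left[\phi\{\hat t_{y\pi}(0)\}\mid n'\right]\le E\left[\phi\left\{\sum_{k>N'}y_k+\sum_{j=1}^{n'}\frac{y_{\xi_j}}{\pi_{\xi_j}(0)}\right\}\ \middle|\ n'\right],$$
*where, given $n'$, the $\xi_j$ are independent draws in $\{1,\ldots,N'\}$ with probabilities $\pi_k(0)/n'$.*

The variance bound used by Chauvet (2021) is the case $d=1$, $\phi(t)=(t-t_y)^2$. There is no conflict with his inconsistency result, which concerns the unconditional HT estimator.

As an application, take any design satisfying (C2) and a finite family $\mathcal Y$ of real variables. Let
$$Z=\max_{y\in\mathcal Y}|\hat t_{y,HH}-t_y|,\qquad M=\max_{y\in\mathcal Y,\,k\in U}\left|\frac{y_k}{\pi_k}-\frac{t_y}{n}\right|,\qquad \nu=\max_{y\in\mathcal Y}V(\hat t_{y,HH})+2M\,E(Z),$$
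and suppose that $M>0$. For independent draws, Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5) states that
$$\ln Ee^{\lambda\{Z-E(Z)\}}\le \nu M^{-2}(e^{\lambda M}-1-\lambda M),\qquad\lambda\ge0 .$$
Since $e^{\lambda Z}$ is a convex function of $X$, property (C2) and Chernoff's argument give, for $x>0$,
$$\Pr\left\{\max_{y\in\mathcal Y}|\hat t_{y\pi}-t_y|\ge E(Z)+x\right\}\le\exp\left(-\frac{x^2}{2\nu+2Mx/3}\right). \tag{4.1}$$
The constants are those of independent sampling. Given $n'$, inequality (4.1) applies to $\hat t_{y\pi}(0)$, with $Z$, $M$ and $\nu$ computed for the second phase.

## 5 Role of the first phase

One may suspect that (T1) is only a limitation of Sunter's procedure. We now show that all designs meet the same obstacle. Let $\bar\pi$ be the mean of the $n$ largest inclusion probabilities, and let
$$D_1(\pi)=\bar\pi-\pi_{N-n+1}.$$
After summation by parts, this is the indicator used by Chauvet (2021) to prove inconsistency. It vanishes if and only if (T1) holds.

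**Proposition 3.** *If some design with inclusion probabilities $\pi$ satisfies (C1), then*
$$\bar\pi^{\,n-1}D_1(\pi)\ \le\ \sum_{k=1}^{N-n}\pi_k^2 . \tag{5.1}$$
*Consequently, for given numbers $0<b_1\le\cdots\le b_n<1$, the following statements are equivalent:*

1. *$b_1=b_n$;*
2. *for every $N$ and every $\pi$ whose $n$ largest values are $b_1,\ldots,b_n$, some design satisfies (C3);*
3. *for every such $N$ and $\pi$, some design satisfies (C1).*

Appendix B contains the proof. Thus the tie created by the first phase is exactly the condition on the largest probabilities that guarantees Hoeffding's comparison. For samples of two units, we can also describe all the suitable designs.

**Proposition 4.** *Let $n=2$, and let $\pi_{kl}$ denote the second-order inclusion probabilities. Each of (C1), (C2) and (C3) is equivalent to*
$$\pi_{kl}\ge\pi_k\pi_l/2\quad\text{for all }k\ne l. \tag{5.2}$$
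*A design satisfying (5.2) exists if and only if $\pi_N^2\le\sum_{k<N}\pi_k^2$.*

Appendix C contains the proof. Inequality (5.2) is a classical sufficient condition for the variance comparison (Raj, 1966). It becomes necessary when all convex losses are considered.

## 6 Populations without ties

The obstacle in Proposition 3 arises when a few units are much larger than all the others. It disappears when enough units are comparable to the largest one.

**Proposition 5.** *If (T2) holds, there exists a design with inclusion probabilities $\pi$ which satisfies (C3).*

Appendix D contains the proof. We have not optimized the constants. However, the number of comparable units must be at least of order $n$: by Proposition 3, $n$ units are not enough, even if their probabilities are arbitrarily close.

In the asymptotic framework of Chauvet (2021), we have $\lambda_1n/N\le\pi_k\le\Lambda_1n/N$ and $n/N\to f$. Assumption (T2) then holds for large $N$ whenever $f<(\lambda_1/\Lambda_1)^3/21$. In this range, Hoeffding's comparison can be achieved for the ordinary HT estimator, with no condition on the gaps between successive probabilities.

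## 7 Numerical illustration

Take $N=4$, $n=2$, $\pi=(0.2,0.2,0.8,0.8)$ and $y=(0.4,0,0.8,0.8)$. Assumption (T1) holds, so the Hanurav-Vijayan algorithm reduces to Sunter's procedure. For any design $\hat t_{y\pi}-t_y=I_1-I_2$, and both the variance and the mean absolute error equal $0.4-2\pi_{12}$.

Formula (3.1) gives $\pi_{12}=1/45$. Sampford's probabilities are proportional to $\sum_{k\in s}(1-\pi_k)\prod_{l\in s}\pi_l/(1-\pi_l)$, which gives $\pi_{12}=1/105$. For conditional Poisson sampling, the identity $\pi_{12}\pi_{34}=\pi_{13}\pi_{24}$ gives $75\pi_{12}^2+70\pi_{12}=1$.

**Table 1.** Variance and mean absolute error, computed from the exact designs.

| Design | $\pi_{12}$ | Variance | Mean absolute error |
|---|---|---|---|
| With replacement | – | 0.400 | 0.360 |
| Hanurav-Vijayan | 0.0222 | 0.356 | 0.356 |
| Conditional Poisson | 0.0141 | 0.372 | 0.372 |
| Sampford | 0.0095 | 0.381 | 0.381 |

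All three designs have a smaller variance than sampling with replacement. Only the Hanurav-Vijayan design also has a smaller mean absolute error. Hence the other two do not satisfy (C1) in general, even under (T1).

## 8 Conclusion

The second phase of the Hanurav-Vijayan algorithm is a Rao-Blackwellization of sampling with replacement, and so it is at least as good for every convex loss. This is made possible by the equalization that also causes the inconsistency found by Chauvet (2021). A user who caps the size measure at its $n$-th largest value before sampling removes the randomness of the first phase, and obtains (C3) for the modified inclusion probabilities.

Two questions remain open. For $n\ge3$, we have no necessary and sufficient condition on an individual vector $\pi$. Also, Proposition 5 is an existence result, and a convenient algorithm under (T2) would be useful.

## Appendix A. Proof of Proposition 1

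### Preliminary result

Both procedures are unchanged when all the $\pi_k$ are multiplied by a constant. We therefore use arbitrary weights $0<w_1\le\cdots\le w_N$ in their place, with sum $W$, and put $q=w_1/W$.

When the $j$ largest weights are equal, let $P_j$ be Sunter's design of size $j$. Let $P'_j$ be the corresponding design for $w_2,\ldots,w_N$. For $N>j\ge1$, formula (3.1) means that
$$P_j(b)=\begin{cases}jq\,P'_{j-1}(b\setminus\{1\})&\text{if }1\in b,\\ (1-jq)\,P'_j(b)&\text{if }1\notin b.\end{cases}\tag{A.1}$$
In particular $P_1(\{k\})=w_k/W$, and equal weights give simple random sampling.

A *step from $(A,h)$* is one step of Algorithm 1 with current sample $A$, in which the first point is drawn in $R(A,h)$ instead of $R(A,0)$. It produces a first label $\xi$ and a new unit $\sigma$.

**Lemma 1.** *Suppose that the $j$ largest weights are equal, where $1\le j\le N$, and let $0\le h\le w_1$. Draw $A$ from $P_{j-1}$, perform a step from $(A,h)$, and put $B=A\cup\{\sigma\}$. For every set $b$ of size $j$ and every $k\in b$,*
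$$\Pr(B=b,\ \sigma=k)=\Pr(B=b,\ \xi=k)=P_j(b)/j .$$

*Proof.* Note that $\xi\in B$ always. If $j=1$, then $\xi=\sigma$ has probabilities $w_k/W$. If $j=N$, all weights are equal, $B=U$, and the result follows by symmetry. We argue by induction on $N$, and may suppose that $N>j\ge2$. Put $r=j-1$.

*The case $h=w_1$.* The region $R(A,w_1)$ has length $W-rw_1=W(1-rq)$. If the first point is rejected, the threshold rises above $w_1$, and unit 1 plays no further part. By (A.1), there are three possibilities.

- (a) We have $1\notin A$ and $\xi=\sigma=1$. This has probability $(1-rq)\times q/(1-rq)=q$. Given this event, $A$ has law $P'_r$.
- (b) We have $1\notin A$ and $\xi\ne1$. This has probability $1-jq$. Given this event, $A$ has law $P'_r$, and the step is a step from $(A,w_1)$ in the population $\{2,\ldots,N\}$.
- (c) We have $1\in A$. This has probability $rq$. Given this event, $A\setminus\{1\}$ has law $P'_{r-1}$. The column of unit 1 is empty, so the step is a step from $(A\setminus\{1\},w_1)$ in $\{2,\ldots,N\}$.

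Since $w_1\le w_2$, the induction hypothesis applies in (b) with size $j$, and in (c) with size $r$. For $\zeta=\xi$ or $\zeta=\sigma$, and $k\in b$, we obtain
$$\Pr(B=b,\ \zeta=k)=\begin{cases}q\,P'_r(b\setminus\{1\})&\text{if }k=1,\\ (1-jq)\,P'_j(b)/j&\text{if }1\notin b,\\ rq\,P'_r(b\setminus\{1\})/r&\text{if }1\in b,\ k\ne1.\end{cases}$$
By (A.1), each expression equals $P_j(b)/j$.

*The case $h<w_1$.* The region $R(A,h)$ consists of $R(A,w_1)$ and of $r$ strips of length $w_1-h$, one in each column of $A$. A point in a strip is rejected, and leaves the threshold at most $w_1$. The first point that falls outside the strips is therefore uniform in $R(A,w_1)$, whatever happened before. From that point on, the step is a step from $(A,w_1)$. Hence $(A,\sigma)$ has the same law as in the first case, which proves the claim for $\sigma$.

The very first point falls in a strip with probability $r(w_1-h)/(W-rh)$, which does not depend on $A$. This event is thus independent of $(A,\sigma)$. Given its complement, $(A,\sigma,\xi)$ has the same law as in the first case. Given the event and $(A,\sigma)$, the label $\xi$ is uniform on $A=B\setminus\{\sigma\}$. As $\sigma$ is uniform on $B$ given $B$, so is $\xi$. ∎

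### Proof of Proposition 1

The region $R(A,0)$ consists of all the columns, whatever $A$. Hence $\xi_j$ has probabilities $p_k$ given the past, which proves the first statement.

By Lemma 1 with $h=0$ and induction on $j$, the set $A_j$ has law $P_j$. Moreover, each of $\sigma_j$ and $\xi_j$ is uniform on $A_j$ given $A_j$. Later steps depend on the past only through $A_j$, so this remains true given $A_j,\ldots,A_n$. Taking $j=n,n-1,\ldots,1$ shows that the order of selection is uniform given $S$. Finally,
$$\Pr(\xi_j=k\mid S)=\frac1j\Pr(k\in A_j\mid S)=\frac1j\cdot\frac jn\,I_k=\frac{I_k}n .$$
Summing over $j$ gives $E(X\mid S)=I$. ∎

## Appendix B. Proof of Proposition 3

With $x_k=y_k/\pi_k$, property (C1) reads
$$E\psi\Big(\sum_kx_kI_k\Big)\le E\psi\Big(\sum_kx_kX_k\Big)\qquad\text{for all }x\in\mathbb R^N. \tag{B.1}$$
Put $L=\{1,\ldots,N-n\}$ and
$$Q=\sum_{k\in L}\pi_k^2,\qquad J=\sum_{k\in L}I_k,\qquad J^*=\sum_{k\in L}X_k .$$
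A draw falls outside $L$ with probability $\bar\pi$, so $\Pr(J^*=0)=\bar\pi^{\,n}$. We apply (B.1) three times.

First, take $\psi(t)=|t|$ and $x_k=0$ outside $L$, and average (B.1) over independent standard normal values $x_k$, $k\in L$. This gives $E\sqrt J\le E(\sum_{k\in L}X_k^2)^{1/2}$. Treating the cases $J^*=0$ and $J^*\ge1$ separately, we have
$$\Big(\sum_{k\in L}X_k^2\Big)^{1/2}=\Big\{J^*+\sum_{k\in L}X_k(X_k-1)\Big\}^{1/2}\le\sqrt{J^*}+\frac12\sum_{k\in L}X_k(X_k-1).$$
Since $E\{X_k(X_k-1)\}=n(n-1)p_k^2\le\pi_k^2$, we obtain
$$E\sqrt J-E\sqrt{J^*}\le Q/2. \tag{B.2}$$

Second, consider the sequence $g(0)=-1/2$, $g(j)=-\sqrt j$ for $j\ge1$. It is convex, because $-\sqrt j$ is convex and $g(0)-2g(1)+g(2)=3/2-\sqrt2>0$. Apply (B.1) to a convex piecewise linear extension of $g$, with $x$ the indicator of $L$. This gives
$$\tfrac12\{\Pr(J^*=0)-\Pr(J=0)\}\le E\sqrt J-E\sqrt{J^*}.$$
Together with (B.2), it yields
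$$\Pr(J=0)\ge\bar\pi^{\,n}-Q. \tag{B.3}$$

Third, take $\psi(t)=\max(t,0)$, with $x_k=-n$ on $L$, $x_{N-n+1}=1$ and $x_k=0$ otherwise. If $J=0$, then $S=U\setminus L$ and $\sum_kx_kI_k=1$. Each of the two sums in (B.1) is non-positive as soon as its sample meets $L$. Therefore
$$\Pr(J=0)\le E\{X_{N-n+1}1(J^*=0)\}=\pi_{N-n+1}\,\bar\pi^{\,n-1}. \tag{B.4}$$
Inequalities (B.3) and (B.4) give (5.1).

For the equivalence, statement 1 implies statement 2 by Proposition 1, and statement 2 implies statement 3. Suppose that $b_1<b_n$, and share the remaining mass $n-\sum_ib_i$ equally among $N-n$ units. As $N\to\infty$, the left side of (5.1) is a positive constant while the right side tends to zero. Hence statement 3 fails. ∎

## Appendix C. Proof of Proposition 4

We use the following standard fact, here and in Appendix D.

**Lemma 2.** *Non-negative numbers $d_k$ are the row sums of a symmetric non-negative matrix with zero diagonal if and only if $2\max_kd_k\le\sum_kd_k$.*

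*Proof.* Each entry of row $k$ also appears in another row, which gives necessity. Conversely, if the $d_k$ are not all zero, the numbers $2d_k/\sum_ld_l$ lie in $[0,1]$ and sum to 2. They are the inclusion probabilities of a design of size two, for instance systematic sampling. Multiply its second-order probabilities by $\sum_ld_l/2$. ∎

Suppose that (C1) holds. Then $E|I_k-I_l|\le E|X_k-X_l|$, that is,
$$\pi_{kl}\ge E\min(X_k,X_l)=2p_kp_l .$$
This is (5.2).

Conversely, under (5.2) the numbers $a_{kl}=\pi_{kl}-2p_kp_l$ are non-negative, and $\sum_{l\ne k}a_{kl}=2p_k^2$. Given $S=\{k,l\}$, let $X_k=2$ with probability $a_{kl}/(2\pi_{kl})$, let $X_l=2$ with the same probability, and let $X_k=X_l=1$ otherwise. In each case the other counts are zero. Then $\Pr(X_k=2)=p_k^2$, $\Pr(X_k=X_l=1)=2p_kp_l$ and $E(X\mid S)=I$, which is (C3).

Finally, the designs satisfying (5.2) correspond exactly to the symmetric non-negative matrices $(a_{kl})$ with zero diagonal and row sums $2p_k^2$. Lemma 2 gives the last claim. ∎

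## Appendix D. Proof of Proposition 5

### Preliminary results

We identify a finitely supported measure $\mu$ on count vectors with the polynomial $\sum_x\mu(x)\prod_kz_k^{x_k}$. Call it *balanced on $s$* if $\sum_x\mu(x)(x-1_s)=0$, where $1_s$ is the indicator vector of $s\subset U$. Let $\mathcal D$ be the convex cone of finite sums of balanced polynomials.

It is enough to prove that $(\sum_kp_kz_k)^n\in\mathcal D$. Indeed, this polynomial is the law of $X$. If it equals $\sum_s\mu_s$ with $\mu_s$ balanced on $s$, then $\Pr(S=s,X=x)=\mu_s(x)$ defines a coupling with $E(X\mid S)=I$. This identity also forces $|S|=n$ and $E(I)=\pi$.

The cone $\mathcal D$ contains the non-negative constants and the linear forms with non-negative coefficients. It has three further properties.

- **(D1)** A product of elements of $\mathcal D$ in disjoint sets of variables belongs to $\mathcal D$, since the product of polynomials corresponds to the product measure.
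- **(D2)** If $d_k\ge0$ and $2\max_kd_k\le\sum_kd_k$, then $\sum_kd_kz_k^2\in\mathcal D$. This follows from Lemma 2, since $z_k^2+z_l^2$ is balanced on $\{k,l\}$.
- **(D3)** If $|a|=c-1\ge1$ and $k\notin a$, then $z_k^c+(\sum_{l\in a}z_l)\prod_{l\in a}z_l$ is balanced on $a\cup\{k\}$. Indeed, it has $c$ monomials, and the exponents of each variable add up to $c$.

Property (D3) compensates a unit drawn $c$ times by samples that contain a double draw. The difficulty is to check that enough double draws are left for every pattern of repetitions. The next lemma serves this purpose. For power series, $F\ll F^*$ means that each coefficient of $F$ is bounded in absolute value by the corresponding coefficient of $F^*$.

**Lemma 3.** *Let $F=\sum f_{s,d}u^sv^d$ be a power series with $f_{0,0}=1$ and $\ln F-m'(u+v)\ll R^*$. Suppose that for some $\theta>0$, both partial derivatives of $R^*$ at $(\theta,\theta)$ are at most $m'-n/\theta$. Then $f_{s,d}>0$ whenever $s+d\le n$.*

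*Proof.* We show by induction on $s+d\le n$ that
$$f_{s,d}>0,\qquad f_{s-1,d}\le\theta f_{s,d}\ \text{ if }s\ge1,\qquad f_{s,d-1}\le\theta f_{s,d}\ \text{ if }d\ge1 .$$
Let $s\ge1$. The induction hypothesis gives $0<f_{s-1-i,d-j}\le\theta^{i+j}f_{s-1,d}$ for $0\le i\le s-1$ and $0\le j\le d$. Comparing the coefficients of $u^{s-1}v^d$ in $\partial_uF=F\,\partial_u\ln F$, we get
$$sf_{s,d}\ge\{m'-\partial_uR^*(\theta,\theta)\}f_{s-1,d}\ge(n/\theta)f_{s-1,d}.$$
Since $s\le n$, this proves the first two inequalities. The case $d\ge1$ is symmetric. ∎

**Lemma 4.** *Let $G$ and $L$ be disjoint sets of units, with weights $w_k\in[1,\Lambda]$ on $G$ and $w_k\in(0,1]$ on $L$. Put $m=|G|$ and $Q=\sum_{k\in L}w_k^2$. If $m\ge21\Lambda^3n+6Q$, then $(\sum_{k\in G\cup L}w_kz_k)^j\in\mathcal D$ for every $j\le n$.*

*Proof.* The hypothesis is preserved when $n$ decreases, so we take $j=n$.

*Step 1: symbolic notation.* Introduce indeterminates $u_1,u_2,\ldots$, where $u_c$ has degree $c$ and stands for a unit of $G$ drawn $c$ times. For $T\subset G$ and $i\le|T|$, put
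$$\langle u_{c_1}\cdots u_{c_i}\rangle_T=E\prod_{a=1}^i(w_{k_a}z_{k_a})^{c_a},$$
where $(k_1,\ldots,k_i)$ is a uniformly random sequence of distinct units of $T$. Extend this map linearly, treating the $z_k$, $k\in L$, as coefficients. Each $z_k$ has degree one, and $[\cdot]_n$ denotes the part of total degree $n$. Then
$$\frac1{n!}\Big(\sum_{k\in G\cup L}w_kz_k\Big)^n=\langle[\Phi]_n\rangle_G,\qquad\Phi=\Big(1+\sum_{c\ge1}\frac{u_c}{c!}\Big)^m\prod_{k\in L}e^{w_kz_k}. \tag{D.1}$$
To see this, put the factors of $\prod_{k\in G}e^{w_kz_k}$ in a uniformly random order, expand, and take expectations.

*Step 2: blocks.* The *blocks* are the homogeneous polynomials $u_1$, $u_2$, $z_k$ for $k\in L$, and
$$g_c=u_c+2(c-1)\Lambda^cu_2u_1^{c-2}\quad(c\ge3),$$
$$g_{k,c}=z_k^c+2(c-1)u_2u_1^{c-2}\quad(k\in L,\ c\ge2).$$
Put $K_1=1$, and $K_c=c-1+\lceil2\Lambda^2\rceil$ for $c\ge2$. We claim that $\langle g\rangle_T\in\mathcal D$ for every block $g$ of degree $c$ and every $T\subset G$ of size $K_c$. This is clear for $c=1$.

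For $c\ge2$, let $\ell=(l_1,\ldots,l_{c-1})$ be a uniformly random sequence of distinct units of $T$. Write
$$Z_\ell=z_{l_1}^2z_{l_2}\cdots z_{l_{c-1}},\qquad W_\ell=w_{l_1}^2w_{l_2}\cdots w_{l_{c-1}}\ge1 .$$
For any numbers $\rho_\ell\in[1,2]$, we have
$$E(\rho_\ell W_\ell Z_\ell)\in\mathcal D. \tag{D.2}$$
Indeed, fix $l_2,\ldots,l_{c-1}$. There remain $1+\lceil2\Lambda^2\rceil$ values of $l_1$, and the coefficients $\rho_\ell w_{l_1}^2$ lie in $[1,2\Lambda^2]$. Hence (D2) and (D1) apply.

Taking $c=2$ and $\rho_\ell=1$ in (D.2) proves the claim for $u_2$. Next,
$$\langle g_{k,c}\rangle_T=E\{z_k^c+(c-1)Z_\ell\}+(c-1)E\{(2-W_\ell^{-1})W_\ell Z_\ell\}.$$
Similarly, let $\kappa$ be uniform on the units of $T$ not in $\ell$. Then
$$\langle g_c\rangle_T=E\left[w_\kappa^c\{z_\kappa^c+(c-1)Z_\ell\}\right]+(c-1)\Lambda^cE\left[\left\{2-\frac{E(w_\kappa^c\mid\ell)}{\Lambda^cW_\ell}\right\}W_\ell Z_\ell\right].$$
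In both formulas, the first term belongs to $\mathcal D$ by (D3), after averaging over the order of $\ell$. The second term belongs to $\mathcal D$ by (D.2). This proves the claim.

*Step 3: products of blocks.* Call a product of blocks $g^{(1)}\cdots g^{(i)}$ *admissible* if the degrees $c_1,\ldots,c_i$ sum to $n$, and each $z_k$, $k\in L$, occurs in at most one factor. Since $K_c\le(1+\Lambda^2)c$, we have $\sum_aK_{c_a}\le m$. Let $T_1,\ldots,T_i$ be uniformly random disjoint subsets of $G$, of sizes $K_{c_1},\ldots,K_{c_i}$. Choosing distinct units uniformly within each $T_a$ gives a uniformly random sequence of distinct units of $G$. Therefore
$$\langle g^{(1)}\cdots g^{(i)}\rangle_G=E\prod_{a=1}^i\langle g^{(a)}\rangle_{T_a},$$
and this belongs to $\mathcal D$ by Step 2 and (D1). In view of (D.1), it remains to write $[\Phi]_n$ as a non-negative combination of admissible products.

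*Step 4: expansion.* Put $u=u_1$ and $v=u_2/2$. The definitions of the blocks give
$$1+\sum_{c\ge1}\frac{u_c}{c!}=F_0+\sum_{c\ge3}\frac{g_c}{c!},\qquad e^{w_kz_k}=F_k+w_kz_k+\sum_{c\ge2}\frac{w_k^c\,g_{k,c}}{c!}\quad(k\in L),$$
where $F_0=1+u+v-v\Gamma(u)$ and $F_k=1-v\eta_k(u)$, with
$$\Gamma(u)=\sum_{i\ge1}\frac{4\Lambda^{i+2}u^i}{(i+2)\,i!}\ll\frac43(e^{\Lambda^3u}-1),\qquad\eta_k(u)=\sum_{i\ge0}\frac{4w_k^{i+2}u^i}{(i+2)\,i!}\ll2w_k^2e^u .$$
Expand $\Phi$ accordingly. Each term is a positive multiple of a product of blocks, with each $k\in L$ used at most once, times a series
$$F=F_0^{m'}\prod_{k\in L'}F_k,\qquad L'\subset L .$$
Only the terms with $m'\ge m-n/3$ contribute to degree $n$. The monomial $u^sv^d$ is a positive multiple of a product of blocks, and has degree $s+2d$. So it suffices to prove that its coefficient in $F$ is positive when $s+d\le n$.

*Step 5: positivity.* Put $\Delta=u+v+v\Gamma(u)$. Expanding the logarithms gives $\ln F-m'(u+v)\ll R^*$, where
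$$R^*=m'\{-\ln(1-\Delta)-u-v\}-\sum_{k\in L'}\ln(1-2w_k^2ve^u).$$
Take $\theta=1/(10\Lambda^3)\le0.1$. The bound on $\Gamma$ gives $\Gamma(\theta)\le0.15$ and $\theta\Gamma'(\theta)\le0.15$. At $(\theta,\theta)$, we therefore have $\Delta\le0.215$, and both partial derivatives of $\Delta$ are at most $1.15$. Hence both partial derivatives of $R^*$ at $(\theta,\theta)$ are at most
$$m'\left(\frac{1.15}{0.785}-1\right)+\frac{2e^{0.1}}{1-0.2e^{0.1}}\,Q\ \le\ \frac{m'}2+3Q .$$
Since $m'\ge20\Lambda^3n+6Q$, this is at most $m'-n/\theta$. Lemma 3 completes the proof. ∎

### Proof of Proposition 5

If $N\ge21(\pi_N/\pi_1)^3n$, apply Lemma 4 with $G=U$, $L=\emptyset$ and $w_k=\pi_k/\pi_1$.

Otherwise, let $m$ be as in (T2), and let $G$ consist of the $m$ last units. Put $w_k=\pi_k/\pi_{N-m+1}$ and $\Lambda=w_N$. Divide the other units into the classes
$$U_i=\{k\notin G:\ (4/5)^{i+1}<w_k\le(4/5)^i\},\qquad i\ge0 .$$
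Call a class large if it has at least $42n$ units. Since $21(5/4)^3<42$, Lemma 4 applies to each large class on its own, after rescaling its weights. Let $L$ be the union of the remaining classes. Then
$$6\sum_{k\in L}w_k^2\le6\times42n\sum_{i\ge0}(16/25)^i=700n,$$
so Lemma 4 also applies to $G\cup L$.

We have partitioned $U$ into groups such that, for each group, all powers of order at most $n$ of $\sum w_kz_k$ belong to $\mathcal D$. By the multinomial theorem and (D1), $(\sum_{k\in U}w_kz_k)^n\in\mathcal D$. ∎
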